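# How Symmetry Controls Adam's Mean Mismatch in Replica Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Local optimization methods such as DiLoCo apply an adaptive optimizer on each replica and average the results, whereas data-parallel (DP) training averages the gradients first. Belilovsky et al. (2026) bound the difference between the two expected updates after one Adam or SOAP step, and use the bound to justify raising $\beta_2$ with the number of replicas. Their proof combines Price's theorem with extremal estimates for a second and a third derivative. In this work, we prove the bound from the second-derivative estimate and the mean value theorem. The main step is to pair each noise value with its negative before taking any expectation. We recover the full statement with the same constants, through an intermediate inequality that is sharper when momentum and gradient have opposite signs.

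## 1 Introduction

When communication is expensive, language models can be trained on replicas that synchronize only occasionally (Douillard et al., 2023). At a fixed global batch size, using $R$ replicas multiplies the gradient variance seen by each inner optimizer by $R$. Adam is nonlinear in the gradient, so this extra noise shifts its expected update, and averaging the replicas does not undo the shift.

Belilovsky et al. (2026) call this shift the **mean mismatch**. Their Proposition 3 bounds it by an explicit multiple of $(1-\beta_2)(R-1)$ at every noise level. We take this to be the main theorem of their paper: it supports their $\beta_2$ scaling rule, and it has the most involved proof of the three propositions in their main text. The other two are the bias–variance decomposition and a direct Gaussian calculation for the sign-based optimizer SPlus.

We make the following contributions:

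- We give a short, self-contained proof of the mean-mismatch bound for Adam and SOAP. It needs no Gaussian differentiation formula, no exchange of derivative and expectation, and no third derivative.
- We show that the same argument covers Adam's damping constant $\epsilon$ and, with $R+1$ in place of $R-1$, any symmetric noise of finite variance.

## 2 Related Work

**Replica scaling and second-moment memory.** Charles et al. (2025) measure how the performance of DiLoCo depends on the replica count. Marek et al. (2025) propose keeping the half-life of Adam's second moment constant in tokens, and Belilovsky et al. (2026) carry this rule over to replicas. Jovanović et al. (2026) compare averaged local second moments with the DP second moment. The only earlier proof of the mean-mismatch bound that we know is the one in Appendix A.3 of Belilovsky et al. We keep two of its ingredients: the second-derivative estimate for the inverse denominator, which we reprove, and the idea that parity supplies a factor of the mean gradient.

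**Comparing Gaussian expectations.** Price's theorem expresses the derivative of a Gaussian expectation with respect to the variance through the second derivative of the integrand (Price, 1958; Voigtlaender, 2021). A standard alternative is to write both Gaussians as rescalings of one normal variable; Rezende et al. (2014) discuss both approaches. The original proof takes the first route, and we take the second.

**Symmetric noise and paired updates.** Pairing a sample with its reflection is the method of antithetic variates (Hammersley and Morton, 1956). Noise symmetry has been used to control the bias of gradient clipping (Chen et al., 2020) and to study the convergence of Adam (Dereich et al., 2025). Kim and Fan (2026, Lemma 5.1) estimate a pair of Adam updates through the sum and difference of their inverse denominators, in work on heavy-tailed noise. Equation (4) below is a splitting of this kind, which we use to compare two noise levels.

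## 3 Background: One Step from a Common State

We use the setting of Belilovsky et al. (2026). All $R\ge1$ replicas begin with the same parameters and optimizer state. Fix a coordinate $j$ with incoming momentum $m\in\mathbb R$ and second moment $v>0$, and let $0\le\beta_1<1$ and $0<\beta_2<1$.

**Adam.** Without damping, bias correction or learning rate, Adam (Kingma and Ba, 2015) sends a fresh gradient $x$ to the update

$$
T(x)=\big(\beta_1m+(1-\beta_1)x\big)\,h(x),
\qquad
h(x)=\frac1{\sqrt{\beta_2v+(1-\beta_2)x^2}}.
\tag{1}
$$

The map $T$ is bounded, so its expectations are finite. Let $\widehat g_1,\dots,\widehat g_R$ be the i.i.d. replica gradients in this coordinate, and let $\bar g$ be their average. Coordinate $j$ of the mean mismatch $\boldsymbol b_R$ is

$$
b_{R,j}=\mathbb E\Big[\frac1R\sum_rT(\widehat g_r)\Big]-\mathbb E\,T(\bar g)
=\mathbb E\,T(\widehat g_1)-\mathbb E\,T(\bar g).
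\tag{2}
$$

**SOAP.** SOAP (Vyas et al., 2025) multiplies the vectorized gradient and momentum by $\boldsymbol Q^\top$, where $\boldsymbol Q$ is orthogonal. It applies (1) to each rotated coordinate, with a second moment stored in that basis, and multiplies the result by $\boldsymbol Q$. The basis is shared by the replicas and fixed before the fresh gradients are drawn.

## 4 Impact of Symmetry on the Mean Mismatch

Section 4.1 proves the bound and compares the argument with the original one. Section 4.2 records what else the proof gives.

### 4.1 The Single-Step Bound

The outer inequality in (3), together with the SOAP statement, is Proposition 3 of Belilovsky et al. (2026).

**Proposition 1 (One-step mean mismatch for Adam and SOAP).** *Let the $\widehat g_r$ be independent with law $\mathcal N(g,R\sigma^2)$. Set*

$$
k=1-\beta_1,\qquad \mu=\beta_1m+kg,\qquad L=\frac{1-\beta_2}{(\beta_2v)^{3/2}}.
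$$

*Then*

$$
|b_{R,j}|
\le\frac{L(R-1)\sigma^2}{2}\big(|\mu|+2k|g|\big)
\le\frac{(1-\beta_2)(R-1)\sigma^2}{2(\beta_2v)^{3/2}}\big(|\beta_1m|+3(1-\beta_1)|g|\big).
\tag{3}
$$

*For SOAP, (3) holds for coordinate $j$ of $\boldsymbol Q^\top\boldsymbol b_R$, with the gradients and state read in the rotated basis.*

*Proof.* The function $h$ is even. With $y=(1-\beta_2)x^2/(\beta_2v)\ge0$, we have

$$
|h''(x)|=L\,\frac{|2y-1|}{(1+y)^{5/2}}\le L,
$$

because $|2y-1|\le1+2y\le(1+y)^2$. Hence $h'$ is $L$-Lipschitz.

For $u\ge0$, average the two updates $T(g\pm u)=(\mu\pm ku)\,h(g\pm u)$. This gives

$$
S(u):=\frac{T(g+u)+T(g-u)}2=\mu A(u)+kuD(u),
\tag{4}
$$

where, using $h(g-u)=h(u-g)$ in the second formula,

$$
A(u)=\frac{h(g+u)+h(g-u)}2,\qquad D(u)=\frac{h(u+g)-h(u-g)}2.
$$

The Lipschitz bound yields

$$
|A'(u)|=\frac{|h'(g+u)-h'(g-u)|}2\le Lu,
\qquad
|D'(u)|=\frac{|h'(u+g)-h'(u-g)|}2\le L|g|.
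$$

Since $D(0)=0$, also $|D(u)|\le L|g|u$. Therefore

$$
|S'(u)|=|\mu A'(u)+kuD'(u)+kD(u)|\le Ku,
\qquad K:=L\big(|\mu|+2k|g|\big).
\tag{5}
$$

Let $Z$ be standard normal. Then $\widehat g_1$ has the law of $g+\sqrt R\,\sigma Z$, and $\bar g$ has the law of $g+\sigma Z$. By the symmetry of $Z$ and (5),

$$
|b_{R,j}|=\Big|\mathbb E\big[S(\sqrt R\,\sigma|Z|)-S(\sigma|Z|)\big]\Big|
\le\mathbb E\int_{\sigma|Z|}^{\sqrt R\,\sigma|Z|}Ku\,du
=\frac{K(R-1)\sigma^2}2.
$$

This is the first inequality in (3). The second follows from $|\mu|\le|\beta_1m|+k|g|$.

For SOAP, the fixed matrix $\boldsymbol Q^\top$ commutes with averaging and expectation. Each coordinate of $\boldsymbol Q^\top\boldsymbol b_R$ is thus of the form (2), and the same bound applies. $\square$

**Relation to the original proof.** Belilovsky et al. start from Price's identity

$$
\frac{d}{dt}\,\mathbb E\,T(g+\sqrt t\,\sigma Z)=\frac{\sigma^2}2\,\mathbb E\,T''(g+\sqrt t\,\sigma Z),
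$$

which rests on differentiation under the integral and Gaussian integration by parts. The identity already uses two derivatives of $T$, so extracting the factor $|g|$ requires a third. They therefore compute and maximize both $|h''|$ and $|(xh)'''|$.

Pairing the noise first reduces the problem to the deterministic inequality (5), which involves one derivative of $T$. Extracting $|g|$ then requires only $h''$. **Price's identity and the third-derivative estimate both drop out, and the single bound $|h''|\le L$ controls every term.** The constant $3$, originally a maximum of the third derivative, now counts the three terms of the product rule in (5).

**Size of the bound.** The quantity $\mu$ is the expected momentum after the step. The middle expression in (3) therefore retains cancellation between $\beta_1m$ and $kg$; at $\mu=0$ it is half of the right-hand side. Neither of the coefficients $1$ and $3$ on the right can be lowered (Appendix A.1).

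### 4.2 Damping, Non-Gaussian Noise and Second-Moment Scaling

Inequality (5) uses only that $h$ is even and $h'$ is Lipschitz. Gaussianity enters only to make the local noise symmetric and a rescaled copy of the DP noise. Both assumptions can therefore be relaxed.

**Proposition 2 (Damping and symmetric noise).** *Add $\epsilon\ge0$ to the square root in (1), and set*

$$
K_\epsilon=\frac{(1-\beta_2)\big(|\mu|+2k|g|\big)}{\sqrt{\beta_2v}\,\big(\sqrt{\beta_2v}+\epsilon\big)^2}.
$$

*Under the Gaussian model of Proposition 1, $|b_{R,j}|\le K_\epsilon(R-1)\sigma^2/2$. If the $\widehat g_r-g$ are only assumed i.i.d. and symmetric with variance $R\sigma^2$, then $|b_{R,j}|\le K_\epsilon(R+1)\sigma^2/2$.*

Appendix A.2 contains the proof. The scaling rule of Marek et al. and Belilovsky et al. sets $\beta_2(R)=\beta_2(R_0)^{R_0/R}$. For $R\ge R_0$, it gives

$$
\beta_2(R)\ge\beta_2(R_0),\qquad R\big(1-\beta_2(R)\big)\le-R_0\log\beta_2(R_0).
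$$

With $m,v,g,\sigma$ fixed, the mismatch is then bounded uniformly in $R$. This recovers the conclusion of Belilovsky et al. and extends it to damped updates and symmetric noise.

## 5 Conclusion

The one-step mean-mismatch bound for Adam and SOAP follows from two properties of the inverse denominator: it is even, and its derivative is Lipschitz. Once opposite noise values are paired, the update is Lipschitz in the squared noise magnitude, and taking an expectation finishes the proof. Like the original result, the bound concerns a single step from a common state and does not address drift over several local steps.

## Appendix A: Additional Proofs

The proof of Proposition 1 does not depend on this appendix.

### A.1 Optimality of the coefficients

Fix $R>1$. By (5), $|S(u)-S(0)|\le Ku^2/2$. By Taylor's theorem, $(S(u)-S(0))/u^2\to T''(g)/2$ as $u\to0$. Dominated convergence gives

$$
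\lim_{\sigma\to0}\frac{2\,b_{R,j}}{(R-1)\sigma^2}=T''(g)=\mu h''(g)+2kh'(g).
$$

We have $h'(0)=0$ and $h''(0)=-L$. At $g=0$ the limit equals $-L\beta_1m$, so the coefficient of $|\beta_1m|$ in (3) is optimal. At $m=0$ it equals $-3Lkg+o(g)$ as $g\to0$, so the coefficient $3$ is optimal. $\square$

### A.2 Proof of Proposition 2

Let $\rho(x)=\sqrt{\beta_2v+(1-\beta_2)x^2}$ and $\kappa=(1-\beta_2)/\sqrt{\beta_2v}$, and keep $y$ as in the proof of Proposition 1. The function $h_\epsilon=1/(\rho+\epsilon)$ is even, and

$$
h_\epsilon''=\frac1{(\rho+\epsilon)^2}\left(\frac{2(\rho')^2}{\rho+\epsilon}-\rho''\right),
\qquad
\frac{2(\rho')^2}{\rho}=\frac{2\kappa y}{(1+y)^{3/2}},
\qquad
\rho''=\frac{\kappa}{(1+y)^{3/2}}.
$$

Since $2y=2\sqrt y\cdot\sqrt y\le(1+y)^{3/2}$, the expression in parentheses is a difference of two numbers in $[0,\kappa]$. Hence $|h_\epsilon''|\le\kappa/(\sqrt{\beta_2v}+\epsilon)^2$. Using this constant in place of $L$ in the proof of Proposition 1 gives (5) with $K_\epsilon$, and then the Gaussian claim.

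In the general case, $\xi=\widehat g_1-g$ and $\bar\xi=\bar g-g$ are symmetric, with variances $R\sigma^2$ and $\sigma^2$. Since $|S(u)-S(0)|\le K_\epsilon u^2/2$,

$$
|b_{R,j}|=\big|\mathbb E\,S(|\xi|)-\mathbb E\,S(|\bar\xi|)\big|
\le\frac{K_\epsilon}2\big(\mathbb E\,\xi^2+\mathbb E\,\bar\xi^{\,2}\big)
=\frac{K_\epsilon(R+1)\sigma^2}2.\qquad\square
$$

### A.3 The companion bound for SPlus

The other one-step mean bound of Belilovsky et al., their Proposition 2, also comes from an inequality of the form (5). We include it for completeness. The calculation is essentially theirs, and we claim no simplification of it.

In their model, replica $r$ has rotated momentum coordinates $\sigma_j(a_j+\sqrt R\,Z_{r,j})$, with $\sigma_j>0$ and i.i.d. standard normal $Z_{r,j}$. It returns $\boldsymbol Q$ times the vector of their signs. The replica average is multiplied by $\sqrt R$ and compared with DP, which takes signs after averaging the momenta.

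Let $\Phi$ be the standard normal distribution function, $\psi=2\Phi-1$ and $c=\sqrt{2/\pi}$. A local sign has mean $\psi(a_j/\sqrt R)$, and the DP sign has mean $\psi(a_j)$. Thus

$$
(\boldsymbol Q^\top\boldsymbol b_R)_j=f(a_j),\qquad f(t)=\sqrt R\,\psi(t/\sqrt R)-\psi(t).
$$

Since $|\psi''(u)|=c|u|e^{-u^2/2}\le c|u|$, we have

$$
|f'(t)|=|\psi'(t/\sqrt R)-\psi'(t)|\le\frac c2\Big(1-\frac1R\Big)t^2.
$$

Integrating from $f(0)=0$, squaring and summing over $j$ gives

$$
\|\boldsymbol b_R\|_2^2\le\frac{c^2}{36}\Big(1-\frac1R\Big)^2\sum_ja_j^6.
$$

The local signs are independent, so the rescaled average has covariance $\boldsymbol Q\operatorname{Diag}\big(1-\psi(a_j/\sqrt R)^2\big)\boldsymbol Q^\top\preceq\boldsymbol I$. Its mean squared error about the DP mean is therefore at most $1+\|\boldsymbol b_R\|_2^2$ in every unit direction. $\square$
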